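# Proper Learning of Logarithmic-Depth All-to-All Quantum Circuits from Classical Shadows

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that a random all-to-all circuit with known layout can be properly learned from classical shadows of its output state, in polynomial time, at depth $C\log n$ for every constant $C$. The data are nonadaptive single-qubit Pauli measurements, and the algorithm is classical. It returns a circuit with the given layout and gate family that prepares the state exactly. The gates come from a fixed finite family, such as a large sample of Haar-random gates, or one suitable entangler, followed by random single-qubit Clifford gates. The previous proper learner for these layouts required queries to the circuit and stopped at the lightcone threshold $\log_2n+\log_2\ln n$. Our main tool reads constant-weight marginals through logarithmically many known layers, to any inverse-polynomial accuracy, without applying those layers to the state. As a consequence, the no-learning-from-shadows assumption behind a recent signature scheme is false for these ensembles at every logarithmic depth. The depth range is optimal for learners that use constant-weight marginals at inverse-polynomial accuracy.

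## 1 Introduction

Measuring each qubit of a state in a random Pauli basis, and repeating on fresh copies, produces a record from which all few-qubit marginals can be estimated [11]. When the state comes from a shallow circuit, one may ask whether this record, the *classical shadow*, gives the circuit away. The question has a direct cryptographic use. Building on [8], Niroula et al. [16] proposed a signature scheme whose public key is a shadow and whose secret key is a random all-to-all circuit. A forger needs a *proper* learner, one whose output has the prescribed layout and gate family.

General learners for shallow circuits use extra depth or ancillas [12, 15]. The known proper learners for random circuits remove gates one at a time. Fefferman, Ghosh, and Zhan [9] do this for brickwork circuits, given queries to the unitary. Arunachalam, Huang, and Sinha [3] learn brickwork circuits of logarithmic depth, in any fixed dimension, from copies of the output state. Their learner applies the inverse of each recovered layer to fresh copies. Kordonowy and Watkins [13] treat random all-to-all layouts, again with queries. They obtain a learner up to depth $\log_2n+\log_2\ln n-O(1)$, and prove that a constant number of layers later the lightcones offer no gate with which to begin.

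Two obstacles separate these results from an attack on shadows. First, each test relies on a pair of qubits that becomes causally disconnected when a gate is removed, and saturated lightcones leave no such pair. This is part of the evidence for security given in [16]. Second, the holder of a shadow cannot apply gates to the state. Undoing $j$ layers on an observable instead can multiply its weight by $2^j$, and the cost of estimating an observable is exponential in its weight. Whether local inversion extends to shadows is left open in [13].

### Overview of present work and results

We overcome both obstacles. The layouts are those of [13]. Each gate is an entangler from a fixed finite list $\mathcal E$, followed by two random single-qubit Clifford gates. The list must be *admissible* (Definition 3), which amounts to two generic conditions and one moment inequality.

**Theorem 1 (Proper learning from shadows).** *Fix an admissible list $\mathcal E$ and a constant $C>0$. There are constants $K,M$ and a classical polynomial-time algorithm with the following property. Let $U$ be a random $n$-qubit circuit from Definition 2, of depth $2\le d\le C\log n$, and put $|\psi\rangle=U|0^n\rangle$. The algorithm receives the layout and estimates, each within $n^{-M}$, of $\langle\psi|P|\psi\rangle$ for all Pauli strings $P$ of weight at most $K$. With probability $1-o(1)$ over $U$, it outputs a circuit with the same layout and gate family that prepares $|\psi\rangle$ exactly, up to phase. This circuit agrees with $U$ in every gate after the second layer.*

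*In particular, polynomially many random single-qubit Pauli measurements of $|\psi\rangle$ suffice.*

For the first obstacle, we replace causal disconnection by a gap between two scales. After $t$ layers, each gate has a nearby output qubit whose correlation with one of its inputs is at least $n^{-o(1)}\lambda^{t/2}$, where $\lambda<1$ depends on $\mathcal E$. Correlations that travel around long cycles of the layout are smaller by a power of $n$. This gap persists at every logarithmic depth. It lets us identify layer $t$ from five-qubit marginals at time $t$.

For the second obstacle, we recover these marginals from marginals of the final state. Let $V$ consist of $\epsilon\log n$ known layers. For any string $P$ of constant weight and any constant $K$, we construct an observable $F$ of constant weight such that
$$P=V^\dagger FV+T,$$
where $T$ contains only strings of weight greater than $K$. The earlier layers are random, so the expectation of $T$ is $n^{-\Omega(K)}$. The essential point is that $\epsilon$ does not depend on $K$. A circuit of depth $C\log n$ is therefore crossed in a constant number of steps.

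### Connections to Pauli propagation

Testing a gate through its correlation with another output qubit is an idea of [3], and following a signal along one path of gates is an idea of [9]. Our second-moment estimates use the standard Markov chain on Pauli supports [10]. The orthogonality and smallness of high-weight terms underlie classical simulation algorithms [1, 2], which compute outputs from a known input. We use them to infer an unknown intermediate state from output marginals. Our lower bound on the signal adapts the martingale method for directed polymers in weak disorder [4]. Low-degree hardness results for deeper circuit ensembles appear in [6].

### Paper organization

Section 2 defines the ensemble, and Section 3 states four estimates about it. Section 4 identifies a layer from marginals. Section 5 reads marginals through known layers and proves Theorem 1. Section 6 is a discussion. Appendix A treats the gate families, and Appendix B proves the estimates of Section 3.

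## 2 Preliminaries

Logarithms without a base are natural, $n$ is even and large, and *with high probability* means with probability $1-o(1)$. Except in Proposition 17, we assume $d\le C\log n$. Implicit constants may depend on $\mathcal E$, $C$, and any other fixed parameter. Running time counts arithmetic operations, with the entries of the entanglers given.

Write $|P|$ for the weight of a Pauli string. For $O=\sum_PO_PP$, let $O^{(k)}$ be the part of weight $k$, and put
$$\|O\|=\Big(\sum_P|O_P|^2\Big)^{1/2},\qquad |O|_1=\sum_P|O_P|.$$
*Pulling back* $O$ through a unitary $V$ means forming $V^\dagger OV$. This preserves $\|O\|$ and the trace.

**Definition 2 (Ensemble).** The layout is a sequence $M_1,\dots,M_d$ of perfect matchings of the qubits. The first is uniform, and $M_{t+1}$ is uniform among matchings sharing no pair with $M_t$. Each pair, ordered by qubit index, independently receives a gate $(\chi\otimes\chi')g$. Here $g$ is uniform in $\mathcal E$, and $\chi,\chi'$ are independent uniform single-qubit Clifford gates. Write $\mathcal G$ for this finite family, labeled by the triples $(\chi,\chi',g)$.

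This is the single-overlap layout of [13]. The matchings form a stationary reversible Markov chain. By the acceptance lemma of [13], the matchings compatible with a given one make up at least a constant fraction $p_*>0$ of all matchings. Hence, given all earlier layers or all later layers,
$$\Pr(j\text{ prescribed pairs all lie in }M_t)\le(C_0/n)^j,\qquad 1\le j\le n/4,\tag{1}$$
where $C_0=2/p_*$.

Let $\langle O\rangle_t$ denote expectation after $t$ layers. A *wire at time $t$* is a qubit just after layer $t$. The *gate graph* $\Gamma$ has the gates as vertices and the wires between them as edges. It is simple and has degree at most four. Write $\Gamma_t$ for its restriction to layers $1,\dots,t$. Distances and cycles ignore the direction of time.

The *backward cone* of a set of wires consists of the gates from which a directed path leads to one of them. Forward cones are defined similarly. A set $\mathcal X$ of wires is *spacelike* if none of them leads to another. It then has a reduced state $\rho_{\mathcal X}$, obtained by applying only the gates in its backward cone.

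Up to single-qubit unitaries on both sides, every two-qubit gate has the form [14]
$$\exp\Big(-\tfrac i2(\theta_1X\otimes X+\theta_2Y\otimes Y+\theta_3Z\otimes Z)\Big).\tag{2}$$
Put $c_j=\cos\theta_j$ and $s_j=\sin\theta_j$.

Now place a traceless Hermitian operator $u$ with $\|u\|=1$ on one input. Conjugate it by a random single-qubit Clifford gate and then by a random $g\in\mathcal E$. Let $u_1,u_2$ be the weight-one parts of the result on the two outputs, and define
$$\lambda=\mathbb E(\|u_1\|^2+\|u_2\|^2),\qquad \kappa=\max\,\mathbb E(\|u_1\|^4+\|u_2\|^4).$$
The maximum is over $u$ and the choice of input. The value of $\lambda$ depends on neither (Appendix A).

**Definition 3 (Admissible list).** The list $\mathcal E$ is **admissible** if the following hold.

- **(A1)** For each $g\in\mathcal E$, the three numbers $\tan^2\theta_j$ are finite, nonzero, and distinct. The state $g|00\rangle$ is entangled, but not maximally entangled.
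- **(A2)** If $G,G'\in\mathcal G$ have different labels, and $u,u'$ are nonzero traceless Hermitian operators on the same input qubit, then $GuG^\dagger\ne G'u'G'^\dagger$.
- **(A3)** $\kappa<\lambda^2$.

Condition (A2) plays the role of the well-spacedness assumption in [13]. Condition (A3) prevents the signal from concentrating on a few qubits.

**Proposition 4 (Examples).** *Almost every finite list satisfies (A1) and (A2). A list of $N$ independent Haar-random gates is admissible with probability tending to one as $N\to\infty$. A single entangler satisfies (A3) whenever*
$$3\sum_{i<j}(c_i^4c_j^4+s_i^4s_j^4)<\Big(\sum_{i<j}(c_i^2c_j^2+s_i^2s_j^2)\Big)^2,\tag{3}$$
*which holds in a neighborhood of $\sqrt{\mathrm{SWAP}}$.*

For a gate in $\mathcal G$, let $\Lambda_\tau$ be the channel from a chosen input to a chosen output when the other input is in state $\tau$.

**Lemma 5 (Propagation through one gate).** *If $\mathcal E$ is admissible, then $0<\lambda<1$, and there is $\gamma\in(0,1/4)$ such that every $G\in\mathcal G$ has the following properties.*

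*(a) $\|\Lambda_\tau(u)\|\ge\gamma\|u\|$ for every state $\tau$ and every traceless Hermitian $u$.*

*(b) $\|(GuG^\dagger)^{(2)}\|\ge\gamma\|u\|$ for every $u$ in the span of the six weight-one strings.*

*(c) Suppose one input is in a state $\tau\ge\beta I$, in product with the other input and further wires $\mathcal Y$. Then either output $a$ satisfies $\rho_{a\mathcal Y}\ge\gamma\beta\,I\otimes\rho_{\mathcal Y}$.*

*(d) The one-qubit marginals of $G|00\rangle$ are at least $\gamma I$ and have Bloch vectors of length at least $\gamma$.*

Both statements are proved in Appendix A.

## 3 Correlations beyond the lightcone threshold

Although lightcones saturate, neighborhoods of small logarithmic radius are nearly trees.

**Lemma 6 (Sparse layouts).** *There is $\alpha>0$ such that, with high probability, every connected subgraph of $\Gamma$ with at most $\alpha\log n$ edges contains at most one cycle.*

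Call a graph with this property *sparse*. Throughout, put
$$R=\lfloor(\alpha/100)\log n\rfloor,\qquad h=\lceil\sqrt{\log n}\rceil.$$
Losing a constant factor in each of $O(h)$ layers costs only $n^{o(1)}$.

The next estimate says that a string chosen without reference to the first $t$ layers has a small expectation, which decreases rapidly with its weight.

**Lemma 7 (Second moments).** *There is $\vartheta<1$ such that the following holds with $z_t=\min\{2/3,\max\{\vartheta^{t-1},n^{-1/2}\}\}$. Condition on the layout and gates after layer $t\ge1$. Then $\mathbb E\langle P\rangle_t\langle Q\rangle_t=0$ for distinct strings $P,Q$. Uniformly over $P\ne I$,*
$$\mathbb E\langle P\rangle_t^2\le O(\lambda^t)\,z_t^{|P|-1}+n^{-\omega(1)}.$$

Wires with no recent common ancestor are independent up to an error well below the scale $\lambda^{t/2}$.

**Lemma 8 (Decoupling).** *There is $\delta>0$ such that, with high probability, the following holds for every $t$ and every gate $G$ in layer $t$. Let $\mathcal X,\mathcal Y$ be disjoint sets of wires whose union is spacelike and has at most six elements. Suppose each wire touches a gate within distance $5h$ of $G$ in $\Gamma_t$. If the backward cones of $\mathcal X$ and $\mathcal Y$ share no gate in the layers after $t-R$, then*
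$$\|\rho_{\mathcal{XY}}-\rho_{\mathcal X}\otimes\rho_{\mathcal Y}\|\le\eta_t:=n^{-\delta}\lambda^{t/2}.$$

In this situation we say that $\mathcal X$ and $\mathcal Y$ *decouple*.

Finally, correlations at nearly the full scale are created near every gate. Call a gate in layer $s$, with outputs $a,b$, a *source* if
$$\|\rho_{ab}-\rho_a\otimes\rho_b\|\ge\lambda^{s/2}/\log^2n\qquad\text{and}\qquad\rho_a,\rho_b\ge\gamma I.$$

**Lemma 9 (Sources).** *With high probability, the following holds for every wire at a time $t\ge1$. If the part of its backward cone in the layers after $t-2h$ is a tree, then this part contains a source.*

The four lemmas are proved in Appendix B.

## 4 Learning a layer from its marginals

In this section, assume that the conclusions of Lemmas 6, 8, and 9 hold.

**Proposition 10 (Layer identification).** *For $3\le t\le d$, the gates of layer $t$ can be identified in polynomial time from the layout and estimates of $\langle P\rangle_t$, $|P|\le5$, with error at most $\eta_t$.*

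### 4.1 Pendant wires and probes

Fix a gate $G$ in layer $t$. Let $\mathsf B$ be the subgraph of $\Gamma_t$ induced by the gates within distance $3R$ of $G$. It contains at most one cycle. Indeed, two edges outside a breadth-first tree would give a connected subgraph with two cycles and at most $12R+2$ edges. All backward cones used below, restricted to the layers after $t-R$, lie in $\mathsf B$.

A backward cone can cross a wire only through the gate that the wire enters. Applied to bridges of $\mathsf B$, this observation will verify the hypothesis of Lemma 8.

Consider $G$ itself, or a gate within distance two of $G$ on a cycle through $G$. Call one of its inputs $x$ *pendant* if $x$ is a bridge of $\mathsf B$ and the component $\mathsf T_x$ of $\mathsf B-x$ that emits $x$ is a tree. Outside the first layer, such a gate has a pendant input unless both its inputs lie on the cycle.

A *probe* for $x$ is a nonidentity Pauli operator $\sigma$ on a wire $y$ at time $t$, emitted by a gate of $\mathsf T_x$ within distance $5h$ of $G$. Its *response* on a set of wires $\mathcal X$ is the traceless Hermitian operator
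$$v_{\mathcal X}=\operatorname{Tr}_y\big[\sigma_y(\rho_{\mathcal Xy}-\rho_{\mathcal X}\otimes\rho_y)\big].$$
The learner can list the pendant wires and their probes from the layout.

**Lemma 11.** *If $x$ is pendant, then $\rho_x\ge n^{-o(1)}I$, and some probe for $x$ has $\|v_x\|\ge n^{-o(1)}\lambda^{t/2}$.*

*Proof.* Lemma 9 gives a source in $\mathsf T_x$, one of whose outputs leads to $x$ through at most $2h$ gates. Follow its other output forward to a wire $y$ at time $t$. The two paths lie in $\mathsf T_x$, meet only at the source, and stay within distance $5h$ of $G$.

Advance a pair of wires along these paths, one gate at a time. The other input $e$ of the next gate is a bridge, and that gate is outside the backward cone of the pair. Thus $e$ decouples from the pair. The connected correlation $\Delta=\rho_{ab}-\rho_a\otimes\rho_b$ of the pair becomes
$$(\Lambda_{\rho_e}\otimes\mathrm{id})(\Delta)+O(\eta_t).$$
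By Lemma 5(a), its new norm is at least $\gamma\|\Delta\|-O(\eta_t)$. After $O(h)$ steps, the correlation between $x$ and $y$ has norm at least
$$\gamma^{O(h)}\lambda^{t/2}/\log^2n-O(h\eta_t)=n^{-o(1)}\lambda^{t/2}.$$
One of the three Pauli operators on $y$ therefore gives the required response.

Along the path to $x$, Lemma 5(c) turns a lower bound $\beta I$ on the state into $(\gamma\beta-O(\eta_t))I$. Starting from $\beta=\gamma$ proves the first claim. ∎

### 4.2 Identifying the gate

Fix one input position. For $G\in\mathcal G$, let $\mathcal K_G$ be the compact set of operators $G(u\otimes\tau)G^\dagger$ of norm one. Here $u$ is traceless Hermitian on the chosen input, and $\tau$ is a state on the other.

These sets are pairwise disjoint. Suppose $G(u\otimes\tau)G^\dagger=G'(u'\otimes\tau')G'^\dagger$. Comparing ranks, $\tau$ and $\tau'$ are both invertible or both pure. In the first case, taking the matrix sign contradicts (A2) for the chosen input. In the second, the support projections give $G(I\otimes\tau)G^\dagger=G'(I\otimes\tau')G'^\dagger$, contradicting (A2) for the other input. Since $\mathcal G$ is finite, any operator within $o(1)$ of $\mathcal K_G$ identifies $G$, by comparison with fixed finite nets.

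*Proof of Proposition 10.* Let $a,b$ be the inputs of $G$, emitted by the distinct gates $G_a,G_b$. Call $G$ *plain* if the backward cones of $a$ and $b$ share no gate in the layers after $t-R$. We identify all plain gates first.

**Plain gates.** If $G$ has a pendant input, name it $a$ and put $x=a$. Otherwise, both inputs lie on the cycle. The cycle then uses an output of $G_a$, so $G_a$ has a pendant input $x$. In this case $\{x,y\}$ decouples from the other input of $G_a$, for every probe wire $y$.

In either case, Lemmas 11 and 5(a) give a probe with $\|v_a\|\ge n^{-o(1)}\lambda^{t/2}$. The backward cone of $y$ stays in $\mathsf T_x$, while that of $b$ stays outside it. Since $G$ is plain, $\{a,y\}$ decouples from $b$. Thus, for every probe, the response on the outputs of $G$ is
$$G(v_a\otimes\rho_b)G^\dagger+O(\eta_t).$$
The learner estimates these responses from three-qubit marginals and normalizes the largest. The result is within $n^{-\delta+o(1)}$ of $\mathcal K_G$.

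**Remaining gates.** If $G$ is not plain, the cycle consists of two directed paths from a common ancestor to $G$. Write the inputs of $G_a$ as $x,p$ and those of $G_b$ as $x',p'$, with $p,p'$ on the cycle. Then $x,x'$ are pendant.

The gate emitting $p$ is in the first layer or has a pendant input, which decouples from its other input. Lemmas 5(c), 5(d), and 11 give $\rho_p\ge n^{-o(1)}I$. Since $x'$ decouples from $\{p,p'\}$, Lemma 5(c) applied to $G_b$ gives
$$\rho_{pb}\ge n^{-o(1)}I.\tag{4}$$

The other output $a'$ of $G_a$ enters a gate $G^*\ne G$. This gate is plain, since otherwise $\mathsf B$ would contain a second cycle. It is therefore already known. Take the five-qubit marginal on $y$ and the outputs of $G$ and $G^*$, and undo $G^*$. This gives the response on $a'$ together with the outputs of $G$. For a probe of $x$, the set $\{x,y\}$ decouples from $\{p,b\}$, so this response is
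$$GG_a\,(v_x\otimes\rho_{pb})\,G_a^\dagger G^\dagger+O(\eta_t).$$

Choose the largest response and put $u=v_x/\|v_x\|$. By Lemma 11 and (4), every eigenvalue of the main term has magnitude at least $n^{-o(1)}\lambda^{t/2}$. The matrix sign of the estimate is therefore
$$GG_a(u\otimes I\otimes I)G_a^\dagger G^\dagger+o(1).$$
Tracing out $a'$ gives $2G(\Lambda_{I/2}(u)\otimes I)G^\dagger+o(1)$, where the channel belongs to $G_a$. By Lemma 5(a), its normalization is within $o(1)$ of $\mathcal K_G$. ∎

**Lemma 12 (First two layers).** *Given estimates of $\langle P\rangle_2$, $|P|\le4$, with error $o(1)$, one can find in polynomial time gates from $\mathcal G$ on $M_1,M_2$ that prepare the state at time two exactly.*

*Proof.* The graph $\Gamma_2$ is a union of cycles. For each first-layer gate, consider candidate labels on it and its two successors. Undo these candidates on the relevant four-qubit marginal, and test whether the inputs of the first-layer gate are in state $|00\rangle$.

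The true marginal depends on at most five gates, so it takes only finitely many values. The test can therefore be decided exactly from the estimates. The true labels pass all tests, and any labeling that passes them all prepares the correct state. Dynamic programming around each cycle finds such a labeling. ∎

## 5 Reading marginals through known layers

We will carry an observable forward along a bounded number of paths. The following construction lets us choose paths that do not interfere.

Let $\mathsf H$ be the gate graph of $r\le R$ consecutive layers, and assume it is sparse. Let $S$ be a set of at most $K$ gates in one layer. Fix a breadth-first forest rooted at $S$, and call the distance of a gate from $S$ its *level*. In the forward cone of $S$, the level equals the number of layers elapsed.

A *chord* is a nonforest edge whose endpoints both have level at most $3r$. Two chords within one tree, or three between the same two trees, would give a connected subgraph with two cycles and at most $18r+3$ edges. Hence there are at most $K^2$ chords.

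Call a gate *tied* if it lies on the forest path from a root to an endpoint of a chord. Each level has at most $2K^2$ tied gates. Up to level $3r$, the forest descendants of an untied gate form a tree, attached to the rest of $\mathsf H$ only through that gate's parent edge. Fix an integer $j$ with $2^{j-1}>2K^2$.

For a chosen forward path, a *side wire* is an input of a path gate that is not itself on the path.

### 5.1 Early depth

Put $t_0=\min\{R,d\}$. Before this time, side wires can be made exactly independent.

**Lemma 13 (Early reading).** *There are constants $K_0,A$ such that the following holds when $\Gamma$ is sparse. Let $1\le t\le t_0$. Suppose we know the layout, the gates in layers $t+1,\dots,t_0$, and all $\langle P\rangle_{t_0}$ with $|P|\le K_0$ to error $\varepsilon$. Then we can compute in polynomial time all $\langle P\rangle_t$ with $|P|\le5$ to error $A^{t_0-t}\varepsilon$.*

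*Proof.* We use downward induction on $t$. For $t<t_0$, take $\mathsf H=\Gamma_{t_0}$, and let $S$ be the gates of layer $t+1$ that meet $P$.

For each chord endpoint, mark the level of the last gate on its forest path that lies in the forward cone of $S$. A forest path that leaves this cone never returns to it. Choose $1\le q=O(1)$ such that no level in $[q,q+j]$ is marked. If $t+q+j+1>t_0$, evolve $P$ exactly to time $t_0$. The result has bounded weight, and we are done.

Otherwise, let $W$ be the bounded set of wires at time $t+q$ in the forward cone of $S$. It suffices to find $\rho_W$. No forward-cone gate with level in $[q,q+j]$ touches a chord. Hence the wires of $W$ enter distinct gates, and from each of these gates there are $2^j$ forward paths of length $j$ with distinct endpoints. Choose one that ends at an untied gate, and extend it to time $t_0$.

Every side wire leads to an untied child in the forest. For path gates with level in $[q,q+j]$, this holds because the level is unmarked. For later gates, it holds because they are untied. The backward cones of the side wires have level at most $2t_0$ and lie in these disjoint subtrees. They are also disjoint from the backward cone of $W$.

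Thus the side wires are in a product state, independent of $W$. The state at the ends of the paths is obtained from $\rho_W$ by applying a channel $\Lambda_\tau$ at each path gate. Here $\tau$ is a one-qubit marginal at a time greater than $t$, which has already been estimated. Project each such estimate onto the set of states.

By Lemma 5(a), these channels have uniformly bounded linear inverses, which are Lipschitz in $\tau$. Invert them one layer at a time. For a constant $A_0$, the largest error $e_t$ at time $t$ then satisfies
$$e_t\le A_0^{t_0-t}\varepsilon+\sum_{t<s<t_0}A_0^{s-t}e_s.$$
Induction gives $e_t\le(3A_0)^{t_0-t}\varepsilon$. ∎

### 5.2 Late depth

At later times the side wires are correlated. Approximate independence is not enough, because its error would be amplified over $C\log n$ layers. We instead cancel the effect of the side wires to arbitrarily high order. Put $B=\gamma^{-2}$.

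**Proposition 14 (Reading up to high weight).** *Fix $K$. Let $V$ be the product of $r\le R$ consecutive layers whose gate graph is sparse. For every string $P$ with $1\le|P|\le K$, one can compute in polynomial time an operator $F$ such that*
$$P=V^\dagger FV+T,\qquad T^{(k)}=0\ \ (k\le K),\qquad\|T^{(k)}\|=O\big((2B)^{3rk}\big)\ \ (k>K).$$
*The last bound is uniform in $k$. The strings of $F$ have weight $O(1)$, and $|F|_1=n^{O(1)}$.*

The implicit constants depend on $K$, but the base $2B$ does not.

We construct $F$ by successive corrections. Weight is not a usable measure of progress, since a correction may create terms of lower weight. We count well-separated qubits instead. Number the layers of $V$ as $1,\dots,r$, and let $\mathsf H$ be their gate graph. The distance between two input qubits is the distance in $\mathsf H$ between their first gates. Let $\nu_D(Q)$ be the largest number of qubits in the support of $Q$ whose pairwise distances exceed $D$. Put $\zeta=(2B)^{-2r}$.

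**Lemma 15 (One correction).** *For all positive integers $K,D$, there is a constant $D'=D'(K,D)$ with the following property. For $1\le|P|\le K$, there is an operator $F$ on $O(1)$ qubits, with $|F|_1=n^{O(1)}$, such that $J=V^\dagger FV-P$ satisfies:*

1. *Every string $Q$ in $J$ has $\nu_D(Q)>\nu_{D'}(P)$.*
2. *$\|J^{(k)}\|=O(B^{rk})$, uniformly in $k$.*
3. *$\sum_{|Q|\le K}|J_Q|\,\zeta^{\nu_D(Q)}=O(\zeta^{\nu_{D'}(P)})$.*

*Both $F$ and the coefficients $J_Q$ with $|Q|\le K$ can be computed in polynomial time.*

*Proof.* Let $S$ be the first-layer gates meeting $P$, and put $q_0=2j+D+2$. Among the $2K^2+1$ values
$$q=q_0,\ 5q_0,\ \dots,\ 5^{2K^2}q_0,$$
choose one for which no chord endpoint has level in $[q,4q]$. This is possible because the intervals are disjoint. Set $D'=5K\cdot5^{2K^2}q_0$. If $r\le4q$, take $F=VPV^\dagger$ and $J=0$. Assume now that $r>4q$.

**Choosing paths.** Evolve $P$ through the first $q$ layers. The result is an operator $O$ on the bounded set $W$ of wires at time $q$ in the forward cone of $S$. Each $w\in W$ enters a gate $G_w$ of level $q$. As $w$ is not a chord, it is the parent edge of $G_w$. The gates $G_w$ are therefore distinct and have disjoint forest subtrees.

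From each of the two outputs of $G_w$, choose a forward path that reaches an untied gate in $j$ steps. There are $2^{j-1}$ possible endpoints, so such a path exists. Extend both paths to outputs of $V$. We count the other input of $G_w$ among their side wires.

The backward cone of each side wire is a tree of forest descendants, which we call a *side tree*. Indeed, a cone attached within the first $j$ steps has levels in $[q,2q+2j]$, where there are no chords. A cone attached later descends from an untied gate and has level at most $2r$.

Call the backward cone of $W$ the *root region*. It has bounded size and levels at most $2q$. It avoids the subtree of every $G_w$, because entering that subtree would require a chord with an endpoint of level in $[q,2q]$.

A first-layer gate of a side tree is at least $q-1\ge D$ forest steps from the gate emitting its side wire. No chord lies within distance $D$ of it, by the same two cases and the bound $2q+2j+D\le4q$. Its ball of radius $D$ therefore stays in the forest subtree beyond its side wire. Consequently:

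> (∗) Input qubits of different side trees are at distance greater than $D$ from each other and from all input qubits of the root region.

**Reading one wire.** Let $u$ be traceless on $w$. By the adjoint of Lemma 5(b), there is a weight-two operator $u'$ on the outputs of $G_w$, linear in $u$, with
$$(G_w^\dagger u'G_w)^{(1)}=u\otimes I,\qquad\|u'\|\le\|u\|/\gamma.$$

Next consider pulling a traceless operator back along one of the two paths, keeping only terms that are trivial on all side wires. This map is the adjoint of a product of channels $\Lambda_{I/2}$. By Lemma 5(a), it has an inverse of norm at most $\gamma^{-(r-1)}$.

Apply the two inverses to the two factors of $u'$. Call the resulting operator on the two path ends $\Phi_w(u)$, and put $\Phi_w(I)=I$. Pulling $\Phi_w(u)$ back through the paths, $G_w$, and the side trees gives
$$u+J_w(u),\qquad\|J_w(u)\|\le B^r\|u\|,$$
where $J_w(u)$ collects the strings that meet a side tree. Put $J_w(I)=0$.

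Every string of $J_w(u)$ that is trivial on $w$ meets at least two side trees. To see this, distinguish three cases according to the side wires after $G_w$.

- If the string is trivial on all of them, it comes from the weight-two part of $G_w^\dagger u'G_w$. It is then nontrivial on $w$.
- If it involves side wires of exactly one path, the other path delivers a traceless operator to $G_w$. The string is then also nontrivial on $w$ or on the side tree of $G_w$.
- If it involves side wires of both paths, it already meets two side trees.

**Reading all wires.** Define $F=(\bigotimes_{w\in W}\Phi_w)(O)$. It acts on $2|W|$ qubits, and $|F|_1=O(B^{r|W|})=n^{O(1)}$. The operator $J$ is the sum, over nonempty $A\subseteq W$, of
$$\Big(\bigotimes_{w\in A}J_w\otimes\mathrm{id}_{W\setminus A}\Big)(O),\tag{5}$$
with the part on $W$ pulled back through the root region. The term indexed by $A$ has norm at most $B^{r|A|}$.

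Group the gates of $S$ into clusters by joining those at distance at most $5q$. Let $\nu$ be the number of clusters. Each cluster has diameter at most $D'$, so $\nu\ge\nu_{D'}(P)$. The parts of the root region belonging to different clusters are more than $q\ge D$ apart. The operator $O$ is a tensor product of traceless operators, one for each cluster.

Take a string of (5) that is trivial on exactly $a$ wires of $A$. Let $Q$ be any string in its pullback, and let $b$ be the value of $\nu_D$ on the part of $Q$ in the side trees. By (∗) and the two-tree property above,
$$b\ge|A|+a\ge2a.$$
At least $\nu-a$ clusters retain a nontrivial operator on $W$. Each of these contributes a qubit of $Q$ in its own part of the root region. Using (∗) again,
$$\nu_D(Q)\ge\nu-a+b\ge\nu+b/2,\qquad 1\le|A|\le b\le|Q|.\tag{6}$$
This proves claims 1 and 2.

For claim 3, fix $b\le K$. The side trees have $O(2^r)$ input qubits in total. The side support of $Q$ lies within distance $D$ of some $b$ of them, and the root region is bounded. There are thus $O(2^{rb})$ possible strings $Q$. Each has coefficient $O(B^{rb})$, because only sets with $|A|\le b$ contribute. By (6), their total contribution is
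$$O\big((2B)^{rb}\zeta^{\nu+b/2}\big)=O(\zeta^\nu).$$
Summing over $b\le K$ proves claim 3.

Finally, a given coefficient $J_Q$ is the contraction of a bounded circuit with a bounded number of tree networks. It can be computed in polynomial time, and only $n^{O(K)}$ coefficients are required. ∎

*Proof of Proposition 14.* Set $D_K=1$ and $D_{i-1}=D'(K,D_i)$. We maintain a decomposition
$$P=V^\dagger FV+T+E,$$
starting from $E=P$ and $F=T=0$. In round $i$, apply Lemma 15 with $D=D_i$ to every string of $E$. Add the resulting observables to $F$. Put the remainders of weight greater than $K$ into $T$, and let the other remainders form the new $E$.

By claims 1 and 3, after round $i$ every string $Q$ of $E$ has $\nu_{D_i}(Q)\ge i+1$, and
$$\sum_Q|E_Q|\,\zeta^{\nu_{D_i}(Q)}=O(1).$$
Since $\nu_{D_i}(Q)\le|Q|\le K$, we have $E=0$ after $K$ rounds. In every round we also have $|E|_1=O(\zeta^{-K})$. This gives $|F|_1=n^{O(1)}$. By claim 2, for $k>K$,
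$$\|T^{(k)}\|=O\big((2B)^{2rK}B^{rk}\big)=O\big((2B)^{3rk}\big).\qquad∎$$

**Corollary 16 (Late reading).** *For all constants $K,M$, there are constants $K',M'$ such that the following holds with high probability for all $R\le t\le d$. Suppose we know the layers after $t$, and all $\langle P\rangle_d$ with $|P|\le K'$ to error $n^{-M'}$. Then we can compute in polynomial time all $\langle P\rangle_t$ with $|P|\le K$ to error $n^{-M}$.*

*Proof.* Choose $\beta>0$ with $z_t\le n^{-2\beta}$ for all $t\ge R$. Then choose $r=\Theta(\log n)$ with $r\le R$ and $(2B)^{6r}\le n^\beta$. Neither choice depends on $K$ or $M$.

Let $V$ consist of the layers from $t+1$ to $t'=\min\{t+r,d\}$. Condition on the layers after $t$, and suppose the graph of $V$ is sparse. For $|P|\le K$, apply Proposition 14 with a cutoff $K_1\ge K$. The remainder $T$ is fixed by the conditioning, and $\|T\|\le1+\|F\|=n^{O(1)}$. Lemma 7 gives
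$$\mathbb E\langle T\rangle_t^2\le\sum_{k>K_1}O(n^{\beta k})\,n^{-2\beta(k-1)}+n^{-\omega(1)}=O(n^{-\beta(K_1-1)}).$$

Take $\beta(K_1-1)\ge2M+K+1$. By Markov's inequality and a union bound over the $O(dn^K)$ pairs $(t,P)$, with high probability they all satisfy
$$|\langle P\rangle_t-\langle F\rangle_{t'}|\le n^{-M}/2.$$
The operator $F$ has bounded weight and polynomially bounded $|F|_1$. It therefore suffices to know bounded-weight expectations at time $t'$ to inverse-polynomial accuracy. Repeating this reduction at most $\lceil d/r\rceil=O(1)$ times reaches time $d$. ∎

### 5.3 Obtaining the theorem

*Proof of Theorem 1.* The accuracy $\eta_d$ is inverse polynomial, and $A^{t_0}$ in Lemma 13 is polynomial. If $d\ge R$, apply Corollary 16 with weight $\max\{5,K_0\}$ and error at most $A^{-t_0}\eta_d$. This fixes the constants $K,M$ of the theorem. If $d<R$, require that weight and accuracy directly of the input.

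With high probability, the conclusions of Corollary 16 and Lemmas 6, 8, and 9 all hold. These events concern only the true circuit.

Proceed through $t=d,d-1,\dots,3$, assuming that the later layers have been identified correctly. Corollary 16, followed by Lemma 13 when $t<t_0$, gives all expectations of weight at most five at time $t$ with error at most $\eta_d\le\eta_t$. Proposition 10 then identifies layer $t$. The identification is exact, so no gate error is passed to the next step. Finally, read the marginals at time two and apply Lemma 12.

A random Pauli measurement gives an unbiased estimator of each $\langle P\rangle_d$ with magnitude at most $3^{|P|}$ [11]. By Hoeffding's inequality, $O(n^{2M}\log n)$ measurements supply all the required estimates with high probability. ∎

### 5.4 Scope and limitations

No larger depth range is possible with the input of Theorem 1.

**Proposition 17 (Optimal depth range).** *Suppose $d/\log n\to\infty$, and fix $K,M$. With high probability, $|\langle P\rangle_d|\le n^{-M}$ for all strings with $1\le|P|\le K$.*

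The proof is in Appendix B.2. At such depths, zero is a valid estimate of every nonidentity input expectation. A learner given these zeros sees only the layout. The final Clifford gates then make its expected fidelity $2^{-n}$.

Theorem 1 applies to any record that determines $K$-qubit marginals to the required accuracy. This includes the shadows of [16], which measure $m$ random qubits in a random Pauli or Clifford basis, for any constant $m\ge K$. The no-learning-from-shadows assumption thus fails for the ensembles of Definition 2 with public layout and depth $O(\log n)$.

The result is asymptotic, and its exponents grow very rapidly with $C$. It is not an attack on the 32-qubit experiment of [16], whose controlled-$Z$ entangler also violates (A1). Our gate family is fixed as $n$ grows, whereas the families in [3, 13] have polynomial size.

## 6 Discussion

For the ensembles studied here, the lightcone threshold of [13] is not a threshold for learning. Saturated lightcones do not hide the circuit, and neither does restricting the learner to a classical record of single-qubit measurements. Constant-weight marginals at inverse-polynomial accuracy give efficient proper learning at every depth $O(\log n)$, and give nothing at depth $\omega(\log n)$. A shadow-based signature scheme using these ensembles with a public layout needs superlogarithmic depth if it is to withstand arbitrary polynomial-size records.

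Three extensions remain open. One is to remove the known layout, which we use to choose probes and early reading paths. Another is to treat continuous gate families, where errors cannot be rounded away after each layer. The third is to obtain running time $\mathrm{poly}(n,2^d)$ from shadows, matching what is known for brickwork circuits from copies [3].

## Appendix A: Admissible gate families

Conjugation by the gate (2) acts as
$$XI\mapsto c_2c_3\,XI+s_2s_3\,IX+c_2s_3\,YZ-s_2c_3\,ZY.\tag{7}$$
The other weight-one strings follow by cyclic permutation of $X,Y,Z$ and exchange of the qubits. A Clifford-rotated unit vector has second-moment matrix $I/3$. Hence, for either input,
$$\lambda=\tfrac13\,\mathbb E_g\sum_{i<j}(c_i^2c_j^2+s_i^2s_j^2).\tag{8}$$
The same value results from pulling back an operator on either output.

*Proof of Lemma 5.* By (A1), all four coefficients in (7) are nonzero. Thus $0<\lambda<1$. For parts (a)–(c), it suffices to treat the gate (2).

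(a) Pull back an output observable using (7) with $\theta$ replaced by $-\theta$, and insert the Bloch vector $m$ of $\tau$. On traceless parts, the resulting matrix is $(I+N)D$. For the output on the same qubit, $D=\operatorname{diag}(c_2c_3,c_3c_1,c_1c_2)$, and $N$ is antisymmetric with entries $\pm m_j\tan\theta_j$. For the other output, sines and cosines are exchanged. A real antisymmetric $N$ satisfies $|(I+N)v|\ge|v|$, so the bound is uniform in $\tau$.

(b) The map from $\operatorname{span}\{XI,IX\}$ to $\operatorname{span}\{YZ,ZY\}$ has determinant $c_2^2s_3^2-s_2^2c_3^2\ne0$. The other two blocks are similar.

(c) The channel $\Lambda_{I/2}$ is a Pauli channel. Its four probabilities have the form
$$\tfrac18\Big[\prod_j(1+x_j)+\prod_j(1-x_j)\Big],$$
with all $x_j=\pm c_j$ or all $x_j=\pm s_j$. They are positive, so $\rho\mapsto\Lambda_{I/2}(\rho)-\gamma\operatorname{Tr}(\rho)I$ is completely positive for small $\gamma$. If $\tau\ge\beta I$, then $\Lambda_\tau-2\beta\Lambda_{I/2}$ is completely positive too. Combining the two facts proves (c).

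Part (d) is immediate from (A1). ∎

*Proof of Proposition 4.* Condition (A1) fails only on a null set. For (A2), we count dimensions of semialgebraic subsets of the 15-dimensional group $PU(4)$. Normalize $u,u'$ to be involutions. Each ranges over a two-sphere and has a seven-dimensional centralizer.

If $G,G'$ use different entanglers, failure confines $G'^\dagger G$ to a set of dimension at most $2+2+7=11$. This has probability zero for independent Haar entanglers.

If they use the same entangler $g$, failure means $\chi A\chi^\dagger=A'$. Here $\chi$ is one of finitely many nonscalar unitaries, $A=gug^\dagger$, and $A'=gu'g^\dagger$. The traceless Hermitian involutions $A$ form a manifold of dimension eight.

Suppose first that $A'\ne\pm A$. Then $A$ and $\chi A\chi^\dagger$ generate the image of the input qubit's algebra. Thus $A$ determines $g$ up to the six-dimensional group of product unitaries, and the total dimension is at most 14.

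Otherwise, $A$ is fixed by one of the isometries $A\mapsto\pm\chi A\chi^\dagger$. Identify the tangent space at $A$ with the complex $2\times2$ off-diagonal blocks $N$. For the plus sign, $\chi=\operatorname{diag}(\chi_1,\chi_2)$ and the derivative is $N\mapsto\chi_1N\chi_2^\dagger$. Its fixed space has complex dimension at most two, because $\chi$ is nonscalar. For the minus sign, the derivative is antilinear. In both cases, the fixed set has real dimension at most four. Given $A$, the gate $g$ ranges over $2+7$ dimensions, for a total of at most 13. This proves that (A2) is generic.

For one entangler, convexity and (7) give
$$\kappa\le\tfrac13\sum_{i<j}(c_i^4c_j^4+s_i^4s_j^4).$$
Together with (8), this shows that (3) implies (A3). At $\sqrt{\mathrm{SWAP}}$, the two sides of (3) are $9/8$ and $9/4$.

For a Haar-random gate, one Pauli coefficient of $gug^\dagger$ is distributed as $a+b-1$. Here $a,b$ are the squared singular values of a $2\times2$ corner of a Haar unitary, with density $6(a-b)^2$ on $[0,1]^2$ [7]. The coefficient therefore has second moment $1/15$ and fourth moment $1/70$. Rotation invariance gives $\mathbb E\|u_i\|^4=5/70$. By the law of large numbers, applied to the coefficients of these polynomials in $u$, a growing Haar sample has $\lambda\to2/5$ and $\kappa\to1/7$. Finally, $1/7<4/25$. ∎

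## Appendix B: Proofs of the random-circuit estimates

### B.1 Sparse layouts

*Proof of Lemma 6.* A counterexample contains a connected subgraph with $v\le\alpha\log n$ gates and exactly $v+1$ edges. Describe its pattern by a spanning tree, two extra edges, the layer of each gate, and the qubit position used at each end of each edge. There are at most $d\,v^4C_1^v$ patterns, for an absolute constant $C_1$.

The edges identify the $2v$ qubit positions along disjoint paths in time, leaving $v-1$ classes. There are thus at most $n^{v-1}$ assignments of qubits. By (1), each occurs with probability at most $(C_0/n)^v$. The expected number of counterexamples is at most
$$\frac dn\sum_{v\le\alpha\log n}v^4(C_0C_1)^v,$$
which is $o(1)$ for small enough $\alpha$. ∎

### B.2 Second moments

Fix the layout and a time $t\ge1$. The Clifford gates ending layer $t$ include a uniformly random Pauli operator, so distinct strings have uncorrelated expectations. They also make $\mathbb E\langle P\rangle_t^2$ depend only on the support of $P$. Since purity is at most one, the squared expectations of the $3^k$ strings with a given support of size $k$ sum to at most $2^k$. Hence
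$$\mathbb E\langle P\rangle_t^2\le(2/3)^{|P|}.\tag{9}$$

By orthogonality, the second moment at a time $t\ge2$ is an average of second moments at time $t-1$. The averaging defines the *support chain*, which acts independently on the gates of the layer. A gate meeting the support once replaces that qubit by one input with probability $\lambda$, and by both inputs otherwise. A gate meeting the support twice leaves at least one input in it.

Now let the layout be random too, and reveal it backward. Put
$$f(z)=\lambda z+(1-\lambda)z^2,\qquad L=\lceil\log^2n\rceil.$$

**Lemma 18 (Support chain).** *Fix $w\in(0,1)$ and $m\in\{1,2\}$. Put $y_0=w$ and $y_{i+1}=\max\{f(y_i),n^{-1/2}\}$. Let $k_i$ be the support size after $i$ backward steps. For $j=O(\log n)$, uniformly over the later layers,*
$$\mathbb E\big[w^{k_j}\,\mathbf 1\{m\le k_i\le L\text{ for all }i\le j\}\big]\le O(\lambda^{mj})\,y_j^{k_0-m}.$$

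*Proof.* Let $k_0\le L$, and let $N$ count the gates of the next revealed layer that meet the support twice. By (1), $\Pr(N\ge i)\le(C_0L^2/n)^i$. Since $f(z)\ge\lambda z$, for $n^{-1/2}\le z<1$ we obtain
$$\mathbb Ez^{k_1}\le\mathbb E\big[f(z)^{k_0-2N}z^N\big]\le f(z)^{k_0}\,\mathbb E(\lambda^2z)^{-N}\le(1+n^{-1/3})f(z)^{k_0}.$$

Induction now bounds the expectation in the lemma by $b_jy_j^{k_0-m}$, where
$$b_0=w^m,\qquad b_{i+1}=b_i(1+n^{-1/3})\big(\lambda+(1-\lambda)y_i\big)^m.$$
With $\vartheta=f(w)/w<1$, we have $y_i\le\min\{w,\max\{\vartheta^i,n^{-1/2}\}\}$. Therefore $\sum_{i\le j}y_i=O(1)$, and $b_j=O(\lambda^{mj})$. ∎

*Proof of Lemma 7.* Run the chain back to time one, stopping if its size exceeds $L$. By (9), stopped trajectories contribute at most $(2/3)^L=n^{-\omega(1)}$. For the others, apply (9) at time one and Lemma 18 with $w=2/3$ and $m=1$. ∎

*Proof of Proposition 17.* Run the same argument through only the last $\lceil A\log n\rceil$ layers. It gives $\mathbb E\langle P\rangle_d^2=O(\lambda^{A\log n})$ for every constant $A$. Markov's inequality and a union bound over $O(n^K)$ strings finish the proof. ∎

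### B.3 Decoupling

*Proof of Lemma 8.* If $t\le R$, the cones are disjoint and the state factorizes exactly. Otherwise, put $s=t-6h$ and condition on the layout after layer $s$. This determines a list of $n^{1+o(1)}$ choices of $G,\mathcal X,\mathcal Y$, and of nonidentity strings $P$ on $\mathcal X$ and $Q$ on $\mathcal Y$. Fix one choice whose cones are disjoint after layer $s$. Let $\mathcal D$ be the event that they are disjoint after layer $t-R$. We bound
$$\operatorname{Cov}(P,Q)=\langle PQ\rangle-\langle P\rangle\langle Q\rangle.$$

The random Pauli operators make covariances of distinct pairs of strings, on two fixed disjoint regions, uncorrelated. Pulling back to time $s$ therefore expresses the mean square covariance as an average over pairs of disjoint nonempty supports.

Continue backward until some gate meets both supports. Until then, each gate acts on only one of the two strings. The same averaging applies, and the union of the supports follows the support chain with size at least two. If the supports never meet, the contribution is zero, because the input is a product state. At any stopping time we may use
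$$\operatorname{Cov}(P,Q)^2\le2\langle PQ\rangle^2+2\min\{\langle P\rangle^2,\langle Q\rangle^2\}.\tag{10}$$
In particular, (9) lets us stop at a cost of $n^{-\omega(1)}$ if the total size exceeds $L$.

Suppose the total size at time $i$ is $k\le L$. By (1), the supports meet in layer $i$ with conditional probability $O(L^2/n)$. One layer can at most halve the weight of a string. Given $M_i$, Lemma 7 at time $i-1$ therefore bounds the mean of (10) by
$$O(\lambda^i)w^k+n^{-\omega(1)},\qquad w=(2/3)^{1/4}.$$
For $i=1$, the same bound follows from (9).

On $\mathcal D$, the meeting layer satisfies $i\le t-R$. Lemma 18 with $m=2$ gives
$$\mathbb E\big[\operatorname{Cov}(P,Q)^2\mathbf 1_{\mathcal D}\big]\le O(L^2/n)\sum_{i\le t-R}\lambda^i\lambda^{2(s-i)}+n^{-\omega(1)}\le n^{-1+o(1)}\lambda^{t+R}.$$

Apply Markov's inequality at the threshold $\lambda^{t+R/2}$ for the squared covariance. Summing over all choices and all $t$, the failure probability is $n^{o(1)}\lambda^{R/2}=o(1)$. Since $R=\Theta(\log n)$, the lemma follows for a small enough $\delta>0$. ∎

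### B.4 Sources

We first show that many qubits carry a signal of nearly the root-mean-square size. Write $m_a$ for the Bloch vector of qubit $a$ at the time under discussion, and $\operatorname{avg}$ for the average over qubits.

**Lemma 19.** *With high probability, for every $1\le s\le d$, we have $\operatorname{avg}|m_a|^2\le\lambda^s\log^2n$, and at least $n/\log^7n$ qubits satisfy $|m_a|\ge\lambda^{s/2}/\log n$.*

*Proof.* Let $\ell_1=\sum_a(m_a/|m_a|)\cdot(X_a,Y_a,Z_a)$, using the Bloch vectors at time one. If $U_s$ denotes layer $s$, define
$$\ell_s=(U_s\ell_{s-1}U_s^\dagger)^{(1)},\qquad\Xi_s=\frac{\langle\ell_s\rangle_s}{n\lambda^s}.$$
By Lemma 5(d), $\Xi_1\ge\gamma$. At time $s$, let $u_a$ be $\lambda^{-s/2}$ times the norm of the part of $\ell_s$ on qubit $a$. Put $v_a=\lambda^{-s/2}|m_a|$. Lemma 7 gives $\mathbb E\operatorname{avg}v^2=O(1)$.

None of $\Xi_s,u_a,v_a$ depends on the Clifford gates ending layer $s$. We may therefore reveal each matching first, and then reveal each of its entanglers together with the two Clifford gates that precede it. Call this product $\tilde g$. Schur's lemma and (8) give
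$$\mathbb E\big[\tilde g^\dagger(\tilde g\,\ell\,\tilde g^\dagger)^{(1)}\tilde g\big]=\lambda\ell$$
for every weight-one operator $\ell$ on the pair. Thus $\Xi_s$ and $\operatorname{avg}u^2$ are martingales, with one increment for each gate.

Put $\mathsf a_s=\mathbb E(\operatorname{avg}u^2)^2$ and $\mathsf b_s=\mathbb E\operatorname{avg}u^4$. At a gate on qubits $a,b$, the expected sum of the two new fourth powers is at most
$$\lambda^{-2}\big[\kappa(u_a^4+u_b^4)+12u_a^2u_b^2\big].$$
This holds because terms linear in either input average to zero. The partner of each qubit is uniform among $n-2$ others. Hence
$$\mathsf b_s\le(\kappa/\lambda^2)\,\mathsf b_{s-1}+O(\mathsf a_{s-1}),\qquad\mathsf a_s\le\mathsf a_{s-1}+O(\mathsf b_{s-1}/n).$$
By (A3), both sequences are bounded for $s\le d$.

Consider the increment $\xi$ of $\Xi$ at a gate on $a,b$ in layer $s$. Let $x^2$ be $\lambda^{-s}$ times the sum of the fifteen squared nonidentity Pauli expectations on its inputs. Lemma 7 gives $\mathbb Ex^2=O(1)$. By Cauchy–Schwarz, $|\xi|=O((u_a+u_b)x/n)$. Young's inequality then gives
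$$|\xi|^{4/3}=O(n^{-4/3})\,(u_a^4+u_b^4+x^2).$$

Burkholder's inequality [5] implies $\mathbb E|\sum\xi|^p\le C_p\sum\mathbb E|\xi|^p$ for martingale differences and $1<p\le2$. Therefore $\mathbb E|\Xi_s-\Xi_1|^{4/3}=O(dn^{-1/3})$. By Markov's inequality, with high probability every $s\le d$ satisfies
$$\Xi_s\ge\gamma/2,\qquad\operatorname{avg}u^4\le\log^2n,\qquad\operatorname{avg}v^2\le\log^2n.$$

Let $\phi$ be the fraction of qubits with $v_a\ge1/\log n$. Hölder's inequality gives
$$\gamma/2\le\operatorname{avg}(uv)\le(\log n)^{-1/2}+(\log n)^{3/2}\phi^{1/4}.$$
Thus $\phi=\Omega(\log^{-6}n)$. ∎

*Proof of Lemma 9.* By (A1) and Lemma 5(d), every first-layer gate is a source. This settles $t\le2h$. Otherwise, put $s=t-h>h$ and $\mu=\lambda^{s/2}$. Call an ordered pair $(a,b)$ at time $s$ *good* if
$$|m_a|\ge\frac\mu{\log n},\qquad|m_a|,|m_b|\le\mu\log^5n,\qquad\sum_{\operatorname{supp}P=\{a,b\}}\langle P\rangle_s^2\le\frac{\mu^2}{\log^4n}.$$

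By Lemma 19, the first condition holds for a fraction at least $\log^{-7}n$ of the pairs. The second fails for a fraction $O(\log^{-8}n)$. By Lemma 7, the sum in the third has mean $\mu^2e^{-\Omega(h)}$. Thus, with high probability, for every $s>h$ a fraction at least $\frac12\log^{-7}n$ of the pairs is good.

Any gate on a good pair is a source. By Lemma 5(b), the vector of its weight-two output expectations has norm at least $\gamma\mu/\log n-\mu/\log^2n$. Its output Bloch vectors have length $O(\mu\log^5n)=o(1)$. Their product has norm $o(\mu/\log n)$, because $\mu=e^{-\Omega(h)}$.

Condition on the first $s$ layers. At the cost of a factor $1/p_*$ in failure probability, replace $M_{s+1}$ by an independent uniform matching. The later layout is then invariant under relabeling, so we may generate it and apply a uniform permutation to its qubit labels.

A tree-shaped cone at time $t$ has $2^{h-1}$ gates in layer $s+1$. After relabeling, their inputs are uniformly random disjoint pairs. Each is good with probability at least $\frac13\log^{-7}n$, conditional on the previous ones. The probability that none is good is at most
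$$\exp\big(-2^{h-1}/(3\log^7n)\big)=n^{-\omega(1)}.$$
A union bound over all wires completes the proof. ∎
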